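# Limited Feedback on the Large MIMO Quasi-Static Rayleigh Fading Channel: Quantizing the Channel Is Not Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the coherent multiple-input multiple-output (MIMO) quasi-static Rayleigh fading channel with $B$ bits of noiseless feedback per codeword. The signal-to-noise ratio is fixed, and the block-length $n$ grows in proportion to the numbers $K$ and $N$ of transmit and receive antennas. For $B$ at most a small multiple of $K^2$, we bound the gain in the optimal log code size up to $O(K)$ nats. Feedback that depends on the channel matrix alone gains $\Theta(B)$. One feedback message that also depends on the received signal gains at least of order $K^{1/2}B^{3/4}/\sqrt{\log(K^2/B)}$, and no scheme gains more than $O(K\sqrt B)$. The error probability can thus be made to vanish at every second-order coding rate once $B\gg(K\log K)^{2/3}$, whereas channel quantization requires $B\gg K$. The code is built from spiked random matrices operated just below their detection threshold.

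## I. Introduction

Wireless links with many antennas often carry short packets. A codeword then sees a single channel realization and lasts for a number of channel uses comparable to the number of antennas. Most such links also have a reverse channel of small capacity. It is natural to ask what a given number of feedback bits is worth, and what the receiver should put in them.

Without feedback, the trade-off between rate, block-length and error probability is described by the second-order analyses of Hayashi [2] and Polyanskiy, Poor and Verdú [3]. MIMO fading channels of fixed size are treated in [4], [5]. Hoydis, Couillet and Piantanida [1] let the numbers of antennas grow with the block-length. They bounded the optimal error probability at rate $C+r/\sqrt{nK}$ from both sides, and their lower bound is positive for every $r$. Their approach has been extended to Rayleigh-product and Jacobi channels [6], [7], again without feedback.

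The literature on limited feedback, surveyed in [8], spends the bits on a quantized description of the channel. Lau, Liu and Chen [9] optimize the quantizer together with the input covariances. Santipach and Honig [10] analyze random precoder codebooks in the large-system limit and prove that, for beamforming, no quantizer does better.

There is a good reason for this choice. Given the channel matrix, the channel is memoryless. Output feedback increases neither the capacity of a memoryless channel [11] nor the second-order rate of parallel Gaussian channels [12]. It does improve the second-order rate of certain discrete channels [13], and unquantized outputs have been combined with quantized channel information in hybrid ARQ [14]. We know of no earlier result showing that, on a coherent MIMO channel, a fixed budget of bits is better spent on the outputs.

This paper shows that it is, by a polynomial factor, in the regime of [1].

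### A. Contribution and outline

Let $M_{\rm S}$ be the largest code size at a fixed error probability when the $B$ feedback bits depend on the channel matrix alone. Let $M_{\rm F}$ be the same quantity when they may also depend on past outputs. For $1\le B\le\rho_0K^2$ with a small constant $\rho_0$, and up to additive terms $O(K)$, we prove

$$
\log M_{\rm S}-nKC\asymp B,\qquad
\frac{K^{1/2}B^{3/4}}{\sqrt{\log(K^2/B)}}\lesssim\log M_{\rm F}-nKC\lesssim K\sqrt B. \tag{1}
$$

Both converse bounds hold for all codes. With $B=K$, for instance, channel quantization gains $O(K)$ nats, while our code gains of order $K^{5/4}/\sqrt{\log K}$. The two bounds on $M_{\rm F}$ do not match.

The code maps hidden unit vectors to codewords through random quadratic forms, as in spin-glass codes [15], [16]. The receiver turns its observation into spiked Gaussian matrices and reports on their largest eigenvalues. The analysis uses the critical window of the Baik–Ben Arous–Péché transition [17]–[19] and the second-moment method for spiked models [20], [21]. The converse uses a greedy decomposition in the manner of Frieze and Kannan [22] and Maurey's sampling argument [23].

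Section II describes the model and Section III states the results. The main proofs are in the appendices.

### Notation and definitions

Logarithms are natural. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle A,A'\rangle=\operatorname{Re}\operatorname{tr}A^{\mathsf H}A'$. A *standard Gaussian* matrix has i.i.d. $\mathcal{CN}(0,1)$ entries, and $\gamma$ denotes its density. A *GUE* matrix is Hermitian with density proportional to $\exp(-\operatorname{tr}A^2/2)$.

With $K_a=\lfloor K/2\rfloor$, the subscripts $a$ and $b$ select the first $K_a$ and the remaining transmit antennas.

Constants depend only on the channel parameters $(\beta,c,\sigma)$ unless stated otherwise. "With high probability" (w.h.p.) means with probability tending to one as $K\to\infty$, and $Z=O_P(z_K)$ means that $Z/z_K$ is tight. Both are uniform in $B$ over the stated range.

## II. Channel model and problem statement

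We use the model of [1], normalized to unit noise variance:

$$
Y=HX+W. \tag{2}
$$

The columns of $X\in\mathbb C^{K\times n}$ and $Y\in\mathbb C^{N\times n}$ are the inputs $x_t$ and outputs $y_t$. The noise $W$ is standard Gaussian. The matrix $H$ has i.i.d. $\mathcal{CN}(0,1/(\sigma^2K))$ entries, is independent of $W$, and is known to the receiver only. We let $K\to\infty$ with $\sigma>0$, $n/K=\beta$ and $N/K=c$ fixed.

**Definition 1 (Feedback code).** An $(M,B,\varepsilon)$-code, with $B$ a nonnegative integer, consists of the following.

- *Feedback maps.* Before channel use $t$, the receiver returns a symbol $F_t\in\mathcal F_t$, which is a function of $(H,y_1,\dots,y_{t-1})$. The alphabets satisfy $\prod_t|\mathcal F_t|\le2^B$.
- *An encoder.* The input $x_t$ is a function of $F_1,\dots,F_t$ and of the message $m$, which is uniform on $\{1,\dots,M\}$. For every message $m$ and transcript $f$, the codeword satisfies $\|X_{m,f}\|_F^2\le nK$.
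- *A decoder.* This is a function of $(H,Y)$ whose error probability, averaged over $m$, $H$ and $W$, is at most $\varepsilon$.

The code uses *state feedback* if every $F_t$ is a function of $H$ alone. The largest possible $M$ is denoted $M_{\rm F}(B,\varepsilon)$ in general and $M_{\rm S}(B,\varepsilon)$ under state feedback.

**Definition 2.** For a sequence $B=B_K$, let $\mathbb P_e^{\rm F}(r)$ be the infimum of the limit superior of the error probability over all sequences of codes with

$$
\liminf_{K\to\infty}\frac{\log M-nKC}{\sqrt{nK}}\ge r.
$$

Define $\mathbb P_e^{\rm S}(r)$ likewise for state feedback.

Here $C$ is the asymptotic capacity without feedback. To express it, put

$$
\delta_0(x)=\frac{c-1-x+\sqrt{(1-c+x)^2+4cx}}{2x}.
$$

With $\delta_0$ and $\delta_0'$ evaluated at $\sigma^2$, set

$$
C=\log(1+\delta_0)+c\log\Big(1+\frac1{\sigma^2(1+\delta_0)}\Big)-g,\qquad
g=\frac{\delta_0}{1+\delta_0},\qquad v=\frac{-\delta_0'}{(1+\delta_0)^4}.
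$$

Both $g$ and $v$ are positive. We also write

$$
\Sigma=I_N+HH^{\mathsf H},\qquad G=H^{\mathsf H}\Sigma^{-1}H,\qquad g_K=\mathbb E\,G_{11},\qquad G_0=G-g_KI_K,
$$

and note that $0\preceq G\preceq I_K$.

**Theorem 1 ([1, Thms. 1 and 3]).** We have $\mathbb E\log\det\Sigma=KC+O(1/K)$. For $B=0$,

$$
\min\{\Phi(r/\theta_-),\tfrac12\}\le\mathbb P_e^{\rm F}(r)\le\Phi(r/\theta_+),
$$

where $\Phi$ is the standard normal distribution function and $0<\theta_-<\theta_+$ are explicit constants with $\theta_+^2-\theta_-^2=v$.

Our objective is to find how much feedback is needed to go beyond this theorem.

## III. Main result

We first determine what channel quantization can achieve.

**Theorem 2 (State feedback).** There are constants $\kappa_1,\kappa_2>0$ with the following property. For every $\varepsilon\in(0,1)$ there is $A_\varepsilon$ such that, for all large $K$ and all $0\le B\le K^2$,

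$$
\kappa_1B-A_\varepsilon K\le\log M_{\rm S}(B,\varepsilon)-nKC\le\kappa_2B+A_\varepsilon K.
$$

*Proof.* See Appendices B-A and B-C. ∎

The main result is that general feedback does polynomially better.

**Theorem 3 (General feedback).** There are constants $\kappa_3,\kappa_4>0$ and $\rho_0\in(0,1/3)$ with the following property. For every $\varepsilon\in(0,1)$ there is $A_\varepsilon$ such that, for all large $K$ and all $1\le B\le\rho_0K^2$,

$$
\kappa_3\frac{K^{1/2}B^{3/4}}{\sqrt{\log(K^2/B)}}-A_\varepsilon K\le\log M_{\rm F}(B,\varepsilon)-nKC\le\kappa_4K\sqrt B+A_\varepsilon K.
$$

The lower bound is achieved with a single feedback message.

*Proof.* See Appendices B-B and B-D. ∎

Since a code need not use all its feedback bits, the next two statements follow at once.

**Corollary 1 (Second-order rate).**

1. $\mathbb P_e^{\rm S}(r)=0$ for all $r$ if and only if $B/K\to\infty$. Otherwise $\mathbb P_e^{\rm S}(r)\to1$ as $r\to\infty$.
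2. If $B/(K\log K)^{2/3}\to\infty$, then $\mathbb P_e^{\rm F}(r)=0$ for all $r$.

**Corollary 2 (First-order rate).** Let $B=\lfloor\rho K^2\rfloor$ with $0<\rho\le\rho_0$. With state feedback, the error probability tends to one at every rate $(nK)^{-1}\log M$ above $C+\kappa_2\rho/\beta$. With general feedback, it can be made to vanish at every rate below

$$
C+\frac{\kappa_3\,\rho^{3/4}}{\beta\sqrt{\log(1/\rho)}}.
$$

The achievable rate therefore has infinite slope at $\rho=0$ with general feedback, and finite slope with state feedback. An infinite slope is known, for different reasons, for encoder cooperation on multiple-access channels [24]. The separation also holds for channels of fixed size.

**Corollary 3 (Block fading).** Consider independent uses of (2), each with energy at most $nK$ and with $B=\lfloor\rho K^2\rfloor$ feedback bits. For every sufficiently small $\rho>0$ and all large $K$, restricting the feedback to functions of the present and past channel matrices strictly reduces the Shannon capacity.

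*Proof.* See Appendix B-E. ∎

**Remark 1 (Origin of the gain).** The information density contains the term $\operatorname{tr}(G_0XX^{\mathsf H})$. Without feedback this term is a centered fluctuation, and it causes the gap $v$ in Theorem 1. With feedback the transmitter can bias it. If the receiver knows the direction of the bias, the output law moves away from the capacity-achieving one, and the resulting loss limits the gain to $O(B)$. In our code the direction depends on the message, and the receiver cannot yet resolve it when it sends the feedback.

**Remark 2 (The exponent 3/4).** The code contains about $K^2\eta^3$ spikes of dimension $\eta^{-3}$, each at distance about $\eta$ below its detection threshold. Propositions 1 and 2 below give a gain of order $\eta K\sqrt B$ at a cost of order $K^2\eta^3\log(1/\eta)$. Theorem 3 balances the two.

**Remark 3 (Random precoder codebooks).** The Gaussian approximation in [10, Eq. (40)] grows like $\sqrt\rho$ for a fixed precoder rank. This is consistent with Corollary 2, because for rank-deficient precoders it starts from a rate below $C$.

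## IV. Summary and directions for future work

When the block-length is proportional to the number of antennas, quantizing the channel is not the best use of a small feedback link, although the receiver knows the channel perfectly. Slightly more than $K^{2/3}$ bits remove the error floor of [1] at every second-order rate. Channel quantization needs more than any multiple of $K$ bits to do the same.

The exact order of the gain with general feedback remains open. In particular, our converse shows only that a bounded number of bits cannot remove the floor at all rates. The code is a random-coding construction with unoptimized constants, and we make no claim about small arrays or decoding complexity. It would be of interest to know whether other planted models, or several rounds of feedback, improve the exponent.

## Appendix A. Auxiliary results on information spectrum

Given $H$, let $p(Y|X)$ be the channel density, and let $q$ be the output density induced by a standard Gaussian input. For blocks of length $n'\le n$, the information density is

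$$
i(X,Y)=\log\frac{p(Y|X)}{q(Y)}=n'\log\det\Sigma+\operatorname{tr}(Y^{\mathsf H}\Sigma^{-1}Y)-\|Y-HX\|_F^2. \tag{3}
$$

If $X$ is standard Gaussian and independent of $(H,W)$, each of the last two terms has mean and variance $n'N$. By Lemma 4 in Appendix C, we then have

$$
i(X,Y)=n'KC+O_P(K). \tag{4}
$$

The first lemma removes the large singular values of a codeword. The energy saved pays for describing what was removed.

**Lemma 1 (Decomposition).** There is a constant $L\ge1$ such that the following holds for large $K$. There are weights $\varpi(Z)>0$ on a countable set of $K\times n$ matrices, of total mass at most one, such that every $X$ with $\|X\|_F^2\le nK$ can be written $X=Z+X^\circ$ with

$$
\|X^\circ\|^2\le Ln,\qquad\|X^\circ\|_F^2\le nK,\qquad
\log\frac1{\varpi(Z)}+g_K\big(\|X^\circ\|_F^2-nK\big)\le\log2.
$$

*Proof.* Take $1/4$-nets of the unit spheres of $\mathbb C^K$ and $\mathbb C^n$, of sizes at most $81^K$ and $81^n$. If $\|X\|^2>Ln$, some net points $u,u'$ satisfy $\operatorname{Re}u^{\mathsf H}Xu'\ge\frac12\sqrt{Ln}$. Subtracting $\frac12\sqrt{Ln}\,uu'^{\mathsf H}$ then lowers $\|X\|_F^2$ by at least $Ln/4$.

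Repeat until the remainder $X^\circ$ has $\|X^\circ\|^2\le Ln$, and let $Z$ be the sum of the $k\ge0$ subtracted matrices. Give each list of $k$ pairs of net points the weight $2^{-k-1}81^{-k(K+n)}$, and add the weights of lists with the same sum. Since $g_K\to g>0$, a large constant $L$ ensures $\log(1/\varpi(Z))\le\log2+kg_KLn/4$. ∎

We set $\Delta(X)=X^\circ X^{\circ\mathsf H}/n-I_K$. Then $\|\Delta(X)\|\le L$ and $\|\Delta(X)\|_F^2\le L^2K$.

**Lemma 2 (Auxiliary output laws).** Fix $H$ and a Hermitian $K\times K$ matrix $\Lambda$ with $\|\Lambda\|\le1/2$. There is a sub-probability density $\bar q_\Lambda$ such that, for every $X$ with $\|X\|_F^2\le nK$ and $Y=HX+W$,

$$
\log\frac{p(Y|X)}{\bar q_\Lambda(Y)}\le j_\Lambda(X,W),
$$

where $\operatorname{Var}_Wj_\Lambda\le nN+5nK$ and, with $\Delta=\Delta(X)$,

$$
\mathbb E_Wj_\Lambda\le\log2+n\big[\log\det\Sigma+\operatorname{tr}G_0\Delta-\operatorname{tr}G\Lambda G\Delta+\operatorname{tr}G\Lambda G\Lambda\big]. \tag{5}
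$$

Moreover,

$$
\begin{aligned}
j_0\le{}&\log2+n\log\det\Sigma+n\operatorname{tr}G_0\Delta+2\langle W,\Sigma^{-1}HX^\circ\rangle\\
&+\big[n\operatorname{tr}G-\operatorname{tr}W^{\mathsf H}(I-\Sigma^{-1})W\big].
\end{aligned} \tag{6}
$$

*Proof.* Put $\tilde H=\Sigma^{-1/2}H$ and $\Theta=\tilde H\Lambda\tilde H^{\mathsf H}$. Then $\tilde H^{\mathsf H}\tilde H=G$, $\tilde H\tilde H^{\mathsf H}=I-\Sigma^{-1}$ and $\|\Theta\|\le1/2$. Let $q_\Lambda$ be the density under which the columns of $\Sigma^{-1/2}Y$ are i.i.d. $\mathcal{CN}(0,(I-\Theta)^{-1})$, and set

$$
\bar q_\Lambda(Y)=\sum_Z\varpi(Z)\,q_\Lambda(Y-HZ).
$$

Keeping only the term associated with $X$, and writing $\tilde Y=\tilde HX^\circ+\Sigma^{-1/2}W$, we may take

$$
j_\Lambda=\log\frac1{\varpi(Z)}+n\log\frac{\det\Sigma}{\det(I-\Theta)}+\operatorname{tr}\tilde Y^{\mathsf H}(I-\Theta)\tilde Y-\|W\|_F^2.
$$

We have $\mathbb E_W\tilde Y\tilde Y^{\mathsf H}=n(I+\tilde H\Delta\tilde H^{\mathsf H})$ and

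$$
-\log\det(I-\Theta)-\operatorname{tr}\Theta\le\operatorname{tr}\Theta^2=\operatorname{tr}G\Lambda G\Lambda.
$$

Lemma 1 gives $\log(1/\varpi(Z))+ng_K\operatorname{tr}\Delta\le\log2$. These facts prove (5), and expanding $j_0$ proves (6).

The part of $j_\Lambda$ that is quadratic in $W$ has a matrix of norm at most one, hence variance at most $nN$. The linear part is uncorrelated with it and has variance at most $\frac92\|X^\circ\|_F^2$. ∎

The next lemma is a variation on Shannon's random-coding bound [25]. Let $\mathcal A$ be a random variable shared by both terminals, and let $\omega$ be an independent random *label*. For each value of $\mathcal A$, suppose that we are given:

- feedback maps with at most $2^B$ transcripts;
- a causal encoder $X(\omega,f)$ of length $n'\le n$;
- a set $\mathcal R$ of labels.

Define

$$
\mathcal L_f(Y)=\mathbb E_\omega\big[\mathbf 1_{\{\omega\in\mathcal R\}}e^{i(X(\omega,f),Y)}\big].
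$$

**Lemma 3 (Random coding with feedback).** Suppose that $\mathbb E_{\mathcal A}\int\mathcal L_f^2\,q\,dY\le e^{\mathcal D}$ for all $f$ and all $H$ in a set $\mathcal H$. Then, for every real $t$, there is a code with

$$
\log M\ge t-\mathcal D-B\log2-2K
$$

and error probability at most

$$
\Pr\big[H\notin\mathcal H\ \text{ or }\ \omega\notin\mathcal R\ \text{ or }\ \|X\|_F^2>nK\ \text{ or }\ i(X,Y)<t\big]+2e^{-K}.
$$

Here $X=X(\omega,F)$ and $Y$ are generated by running the feedback scheme.

*Proof.* Give the messages independent labels. The decoder knows $F$. It outputs the first message whose label $\omega'$ lies in $\mathcal R$ and satisfies $i(X(\omega',F),Y)\ge t$.

Put $t'=\mathcal D+B\log2+K$. Given $(H,\mathcal A)$, the output has the sub-density $q(Y)\mathcal L_{F}(Y)$ on the event $\{\omega\in\mathcal R\}$, where $F$ is determined by $Y$. Hence, for $H\in\mathcal H$,

$$
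\Pr\big[\omega\in\mathcal R,\ \mathcal L_F(Y)>e^{t'}\mid H\big]\le e^{-t'}\sum_f\mathbb E_{\mathcal A}\int\mathcal L_f^2\,q\,dY\le e^{-K}.
$$

When $\mathcal L_F(Y)\le e^{t'}$, Markov's inequality shows that each wrong label passes the test with probability at most $e^{t'-t}$. Take $M=\lceil e^{t-t'-K}\rceil$.

To enforce the energy constraint, let the encoder fall silent as soon as its next symbol would violate it. This changes the transmission only when $\|X\|_F^2>nK$. Finally, fix $\mathcal A$ and the labels at values that do no worse than the average. ∎

## Appendix B. Proofs of Theorems 2 and 3

### A. Proof of the upper bound in Theorem 2

For Hermitian $\Delta$ with $\|\Delta\|\le L$, put

$$
\Psi(\Delta)=\operatorname{tr}G_0\Delta-\frac1{4L}\operatorname{tr}G\Delta G\Delta.
$$

As a function of $G$ on $\{0\preceq G\preceq I\}$, this has gradient $\Delta-\Delta G\Delta/(2L)$, so it is $\frac32\|\Delta\|_F$-Lipschitz. By Lemma 4, for deterministic $\Delta$ and $\tau=2\sigma^2g^2/(9\beta L)$,

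$$
\log\mathbb E\,e^{\tau n\Psi(\Delta)}\le\tau n\|\Delta\|_F^2\Big(-\frac{g^2}{8L}+\frac{9\tau\beta}{16\sigma^2}\Big)=0. \tag{7}
$$

Consider an $(M,B,\varepsilon)$-code with state feedback, and let $\delta=(1-\varepsilon)/4$. Call $H$ *good* if the conditional probability of correct decoding is at least $2\delta$. Good matrices have probability at least $2\delta$.

Fix a good $H$, with transcript $f$. The set $\mathcal S$ of messages that are decoded correctly with probability at least $\delta$ has size at least $\delta M$. Let $\bar\Delta$ be the average of $\Delta(X_{m,f})$ over $m\in\mathcal S$, and apply Lemma 2 with $\Lambda=\bar\Delta/(2L)$.

By Chebyshev's inequality, the decoding region of each $m\in\mathcal S$ has $\bar q_\Lambda$-mass at least

$$
\tfrac\delta2\exp\big(-\mathbb E_Wj_\Lambda(X_{m,f},W)-O_\varepsilon(K)\big).
$$

These regions are disjoint. Summing over $\mathcal S$ and using Jensen's inequality and (5), we get

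$$
\log M\le n\log\det\Sigma+n\Psi(\bar\Delta)+O_\varepsilon(K). \tag{8}
$$

Since $\mathcal S$ depends on $H$, (7) does not apply directly to $\bar\Delta$. Draw $K$ independent uniform messages $m_1,\dots,m_K$ and define

$$
\hat\Delta_{f'}=\frac1K\sum_{l=1}^K\Delta(X_{m_l,f'}),\qquad
U(H)=\sum_{f'}\mathbb E_{m_1,\dots,m_K}\,e^{\tau n\Psi(\hat\Delta_{f'})}.
$$

By (7), $\mathbb E\,U\le2^B$.

For good $H$, all $K$ messages lie in $\mathcal S$ with probability at least $\delta^K$. Conditionally on this event, $\hat\Delta_f$ has mean $\bar\Delta$ and $\mathbb E\|\hat\Delta_f-\bar\Delta\|_F^2\le L^2$. Hence $\mathbb E\Psi(\hat\Delta_f)\ge\Psi(\bar\Delta)-L/4$, and Jensen's inequality yields

$$
\tau n\Psi(\bar\Delta)\le\log U(H)+K\log(1/\delta)+\tau nL/4. \tag{9}
$$

By Markov's inequality and Lemma 4, some good $H$ satisfies both $U(H)\le2^{B+1}/\delta$ and $n\log\det\Sigma\le nKC+O_\varepsilon(K)$. For this $H$, (8) and (9) give the bound with $\kappa_2=(\log2)/\tau$. ∎

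### B. Proof of the upper bound in Theorem 3

Given $(m,H)$, the output has density $p(Y|X_{m,F})$, where $F$ is determined by $(H,Y)$. The Verdú–Han argument [26] therefore gives, for every $t$,

$$
1-\varepsilon\le\Pr\big[\max_fj_0(X_{m,f},W)>t\big]+e^t/M.
$$

In (6), the bracketed term does not depend on $f$. Given $H$, it has mean zero and variance at most $nN$. For fixed $(m,f)$, the terms $n\operatorname{tr}G_0\Delta$ and $2\langle W,\Sigma^{-1}HX^\circ\rangle$ are centered and sub-Gaussian with variance proxy $O(K^2)$. This follows from Lemma 4 for the first, and by conditioning on $H$ for the second.

A union bound over the $2^B$ transcripts now gives

$$
\max_fj_0(X_{m,f},W)\le nKC+\kappa_4K\sqrt B+O_P(K),
$$

uniformly over codes and messages. Choosing $t$ so that the probability above is at most $(1-\varepsilon)/2$ completes the proof. ∎

### C. Proof of the lower bound in Theorem 2

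For $B<K$, set $\Delta=0$; the term $\kappa_1B$ is absorbed in $A_\varepsilon K$. For $K\le B\le K^2$, let $U_1,\dots,U_B$ be the traceless parts of independent $K\times K$ GUE matrices, known to both terminals. The receiver returns $F_l=\operatorname{sign}\operatorname{tr}GU_l$, and the transmitter forms $U=B^{-1/2}\sum_lF_lU_l$.

Let $G^\circ$ be the traceless part of $G$. Given $H$, the component of $U$ orthogonal to $G^\circ$ has the same law as that of $U_1$. The coordinate of $U$ along $G^\circ$ is $B^{-1/2}$ times a sum of $B$ absolute values of independent standard normals, so it lies in $[\sqrt B/2,\sqrt B]$ w.h.p. Using $\|G^\circ\|\le1$ and Lemma 4, we obtain, w.h.p. and for some constant $a$,

$$
\operatorname{tr}GU\ge\tfrac13\sqrt{vBK},\qquad\|U\|\le a\sqrt K.
$$

Set $\Delta=s\sqrt B\,K^{-3/2}U$ for a small constant $s>0$, and replace $\Delta$ by $0$ if its norm exceeds $1/2$. Then, w.h.p.,

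$$
\log\det(I+G\Delta)\ge\operatorname{tr}G\Delta-\|\Delta\|_F^2\ge\Big(\frac{s\sqrt v}3-s^2a^2\Big)\frac BK\ge\frac{s\sqrt v}{6}\,\frac BK.
$$

Use the codewords $(I+\Delta)^{1/2}X_m$, with $X_m$ independent standard Gaussian matrices of length $n-\ell$. Since $\operatorname{tr}\Delta=0$, their energy is $(n-\ell)K+O_P(K)$. For a large $\ell=\ell(\varepsilon)$, it exceeds $nK$ with probability at most $\varepsilon/3$, and such codewords are replaced by zero.

As in (4), the information density with respect to the induced Gaussian output law is

$$
(n-\ell)\big[\log\det\Sigma+\log\det(I+G\Delta)\big]+O_P(K).
$$

Shannon's bound [25], applied conditionally on $H$ and the $U_l$ and then averaged, gives the claim. ∎

### D. Proof of the lower bound in Theorem 3

For $B<K^{2/3}$ the claimed gain is at most $\kappa_3K$, so Theorem 2 with no feedback suffices. Assume from now on that $K^{2/3}\le B\le\rho_0K^2$, and let $\rho=B/K^2$.

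**Parameters.** Let $a_*\in(0,1]$ and $\ell\in\mathbb N$ be numbers to be fixed below. With $a_0$ and $\lambda_w$ from Lemma 5 in Appendix C, set

$$
w=\Big\lceil\Big(\frac{\log(1/\rho)}{a_*\sqrt\rho}\Big)^{3/2}\Big\rceil,\qquad\eta=w^{-1/3},\qquad k=\Big\lfloor\frac{nK_ag_K}{4Bw}\Big\rfloor,\qquad J=2kB,
$$

$$
n'=n-\lceil B/K\rceil-\ell,\qquad n_1=\Big\lfloor\frac{\lambda_w^2wJ}{K_ag_K}\Big\rfloor,\qquad n_2=n'-n_1,\qquad\alpha^2=\frac{a_0\eta\,wJ}{68\,nK}.
$$

As $\rho\to0$, we have $w\to\infty$ and $\rho w\to0$. So if $\rho_0$ is small enough, depending on $a_*$, then $w$ is as large as needed and $k\ge1$. For large $K$ it follows that

$$
\tfrac14nK_ag_K\le wJ\le\tfrac12nK_ag_K,\qquad\tfrac n5\le n_1\le\tfrac n2,\qquad n_2\ge\tfrac n4,\qquad\alpha^2\le\tfrac18. \tag{10}
$$

In particular $\alpha^2\asymp\eta$ and $J\asymp K^2\eta^3$, with constants independent of $a_*$. Since $B\ge K^{2/3}$, we also have $w=O(K\log^{3/2}K)$. Thus

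$$
\eta B\to\infty,\qquad K^{-1}=o(w^{-1/2}),\qquad K^{-1}=o(\eta). \tag{11}
$$

Split $\{1,\dots,J\}$ into $B$ groups of size $2k$. In each group, assign the sign $d_j=+1$ to half of the indices and $d_j=-1$ to the others. For $f\in\{\pm1\}^B$ and $j$ in group $l$, put $s_j(f)=f_ld_j$. Then $\sum_js_j(f)=0$ for every $f$.

**Shared randomness and labels.** Let $\mathcal A=(\mathcal A_1,\dots,\mathcal A_J)$ consist of independent real-linear maps from the Hermitian $w\times w$ matrices to $\mathbb C^{K_a\times n_1}$. In bases that are orthonormal for $\langle\cdot,\cdot\rangle$, their entries are i.i.d. $\mathcal N(0,1/2)$.

A label is a collection of independent variables

$$
\omega=(u_1,\dots,u_J,V_1,V_2,X_{1b},X_{2b}).
$$

The $u_j$ are uniform unit vectors in $\mathbb C^w$. The matrices $V_h\in\mathbb C^{K_a\times n_h}$ and $X_{hb}\in\mathbb C^{(K-K_a)\times n_h}$, for $h=1,2$, are standard Gaussian. Put $P_j=\mathcal A_j(u_ju_j^{\mathsf H})$.

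**First phase.** During $n_1$ channel uses the transmitter sends $X_1$, with lower block $X_{1b}$ and upper block

$$
X_{1a}=\frac1{\sqrt2}V_1+\frac1{\sqrt{2J}}\sum_jP_j.
$$

**Feedback.** From the output $Y_1$, the receiver computes

$$
\hat X_1=H^{\mathsf H}\Sigma^{-1}Y_1,\qquad E=\frac{\hat X_{1a}}{\|\hat X_{1a}\|_F},\qquad T_j=\sqrt{2/w}\,\mathcal A_j^*(E),\qquad\phi_j=\mathbf 1_{\{\lambda_{\max}(T_j)>2\}},
$$

where $\mathcal A_j^*$ is the adjoint. For each group $l$, it returns $F_l=+1$ if the sum of $d_j\phi_j$ over the group is nonnegative, and $F_l=-1$ otherwise.

**Second phase.** With $L_0$ from Lemma 4, let $\Omega=X_{1b}^{\mathsf H}X_{2b}/(L_0K)$ if this matrix has norm at most one, and $\Omega=0$ otherwise. On receiving $f$, the transmitter sends $X_2$, with lower block $X_{2b}$ and upper block

$$
X_{2a}=\alpha\,\Xi_f\,\Omega+V_2(I-\alpha^2\Omega^{\mathsf H}\Omega)^{1/2},\qquad\Xi_f=\frac1{\sqrt J}\sum_js_j(f)P_j. \tag{12}
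$$

The last $n-n'$ channel uses are silent. Write $X=[X_1,X_2]$ and $Y=[Y_1,Y_2]$, and let $\mathcal R=\{\omega:\|X_{1a}\|_F^2\le nK\}$.

The following two results are proved in Appendix D.

**Proposition 1 (Gain in information density).** For this scheme,

$$
i(X,Y)\ge n'KC+a_2\,\eta K\sqrt B+O_P(K),\qquad\|X\|_F^2\le n'K+B+O_P(K).
$$

The constant $a_2>0$ and the constants implicit in $O_P$ depend neither on $a_*$ nor on $\ell$.

**Proposition 2 (Distance to the Gaussian output law).** Fix $H$ and $f$, and let $\nu=n_1\operatorname{tr}G_{aa}+17\alpha^2nK$. If $\nu<J(w-1)$, then

$$
\mathbb E_{\mathcal A}\int\mathcal L_f^2\,q\,dY\le\Big(1-\frac\nu{J(w-1)}\Big)^{-J}.
$$

**Conclusion.** By Lemma 4,

$$
n_1\operatorname{tr}G_{aa}=\lambda_w^2wJ+O_P(K). \tag{13}
$$

We have $\lambda_w^2\le1-a_0\eta$ and $17\alpha^2nK=a_0\eta wJ/4$. By (11), $\nu\le wJ(1-a_0\eta/2)$ on a set $\mathcal H$ of high probability. For large $w$ this implies $\nu/(J(w-1))\le1-a_0\eta/4$. Lemma 3 therefore applies with

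$$
\mathcal D=J\log\frac4{a_0\eta}\le a_3K^2\eta^3\log\frac1\eta,
$$

where $a_3$ does not depend on $a_*$.

By Proposition 1, we can choose $\ell=\ell(\varepsilon)$ so that $\Pr[\|X\|_F^2>nK]\le\varepsilon/3$. Outside this event, $\omega\in\mathcal R$. We can then choose $t=n'KC+a_2\eta K\sqrt B-O_\varepsilon(K)$ with $\Pr[i(X,Y)<t]\le\varepsilon/3$. Lemma 3 gives

$$
\log M_{\rm F}(B,\varepsilon)\ge nKC+a_2\eta K\sqrt B-a_3K^2\eta^3\log\frac1\eta-(C+\log2)B-O_\varepsilon(K). \tag{14}
$$

Take $a_*=\min\{1,a_2/(2a_3)\}$. For small $\rho_0$ we have $\log(1/\eta)\le\log(1/\rho)$ and

$$
\frac{a_*\sqrt\rho}{2\log(1/\rho)}\le\eta^2\le\frac{a_*\sqrt\rho}{\log(1/\rho)}.
$$

The term containing $a_3$ in (14) is then at most $\frac12a_2\eta K\sqrt B$. Also $B=\sqrt\rho\,K\sqrt B$, and $\sqrt\rho/\eta\to0$ as $\rho\to0$. So the term linear in $B$ is at most $\frac14a_2\eta K\sqrt B$ for small $\rho_0$. What remains is

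$$
\tfrac14a_2\eta K\sqrt B\ge\kappa_3\frac{K^{1/2}B^{3/4}}{\sqrt{\log(K^2/B)}}.\qquad∎
$$

### E. Proof of Corollary 3

Under state feedback, the inputs are functions of the message once all channel matrices are given. For block $l$, let $\bar\Delta_l$ be the average of $\Delta(X_l)$ over all messages. Use the product of the densities $\bar q_{\bar\Delta_l/(2L)}$ as auxiliary output law. By (5), the mutual information between the message and the outputs, given the channel matrices, is at most

$$
\sum_l\big(\log2+n\,\mathbb E\log\det\Sigma+n\,\mathbb E\Psi(\bar\Delta_l)\big).
$$

Given the past channel matrices, $\bar\Delta_l$ takes at most $2^B$ values. Then (7) and Jensen's inequality give $n\mathbb E\Psi(\bar\Delta_l)\le\kappa_2B$. The capacity per block is thus at most $nKC+\kappa_2B+O(1)$.

With general feedback, use the code of Theorem 3 as an inner code in each block. By Fano's inequality, the resulting discrete memoryless channel has capacity at least $(1-\varepsilon)\log M_{\rm F}(B,\varepsilon)-\log2$. Take $\rho$ with $\kappa_3\rho^{3/4}/\sqrt{\log(1/\rho)}>\kappa_2\rho$, then $\varepsilon$ small, then $K$ large. ∎

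## Appendix C. Gaussian tools and related results

**Lemma 4 (The channel matrix).**

1. If a real function $h$ of $G$ is $\Lambda_0$-Lipschitz for $\|\cdot\|_F$ on $\{0\preceq G\preceq I\}$, then $\log\mathbb Ee^{h-\mathbb Eh}\le\Lambda_0^2/(4\sigma^2K)$ and $\operatorname{Var}h\le\Lambda_0^2/(2\sigma^2K)$.
2. $\mathbb EG_0=0$, $g_K\to g$, $\log\det\Sigma=KC+O_P(1)$, and $\operatorname{tr}G_{aa}=K_ag_K+O_P(1)$.
3. In probability, $\|G^\circ\|_F^2/K\to v$ and $\|G_{ab}\|_F^2/K\to v/4$, where $G^\circ$ is the traceless part of $G$.
4. For large $K$ and every Hermitian $\Delta$, $\mathbb E\operatorname{tr}G\Delta G\Delta\ge\frac12g^2\|\Delta\|_F^2$.
5. For some constant $L_0$, a standard Gaussian $K\times n$ matrix and a $K\times K$ GUE matrix have squared spectral norm at most $L_0K$ w.h.p.

*Proof.* With $R=(I+H^{\mathsf H}H)^{-1}$, we have $G=I-R$ and $dG=R(dH^{\mathsf H}H+H^{\mathsf H}dH)R$. Since $\|R\|\le1$ and $\|HR\|\le1/2$, the map $H\mapsto G$ is 1-Lipschitz. Item 1 is then Gaussian concentration together with the Poincaré inequality [27, Thms. 5.5 and 3.20].

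The law of $G$ is unitarily invariant, so $\mathbb EG_0=0$. Both $\log\det\Sigma$ and $\operatorname{tr}G_{aa}$ are $\sqrt K$-Lipschitz in $H$, and hence have bounded variance. The mean of the former is given by Theorem 1.

By the Marčenko–Pastur law (see [1, App. C]),

$$
K^{-1}\operatorname{tr}(\sigma^2H^{\mathsf H}H+xI)^{-1}\to\frac1{x(1+\delta_0(x))}
$$

in probability and in mean, and likewise for the derivative in $x$. Using $x\delta_0(x)=c-\delta_0(x)/(1+\delta_0(x))$, we get $K^{-1}\operatorname{tr}G\to g$ and $K^{-1}\operatorname{tr}G^2\to g^2+v$. This completes item 2 and proves the first part of item 3.

Next, $\mathbb E\operatorname{tr}G^2=K\,\mathbb EG_{11}^2+K(K-1)\mathbb E|G_{12}|^2$ and $\operatorname{Var}G_{11}=O(1/K)$. Hence $K\,\mathbb E|G_{12}|^2\to v$. Applying item 1 to $\|G_{ab}\|_F$ completes item 3.

For item 4 we may take $\Delta$ diagonal. The expectation then equals

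$$
\big(\mathbb EG_{11}^2-\mathbb E|G_{12}|^2\big)\|\Delta\|_F^2+\mathbb E|G_{12}|^2(\operatorname{tr}\Delta)^2,
$$

and the first coefficient tends to $g^2$. Item 5 is the standard net bound. ∎

We use the following known result on the critical window of the spiked GUE.

**Theorem 4 (Bloemendal and Virág [19, Thms. 1.5, 1.7, 1.9 and Cor. 1.10]).** Let $A$ be a $w\times w$ GUE matrix and $u$ a unit vector. For every real $z$, as $w\to\infty$,

$$
\Pr\big[\lambda_{\max}\big(w^{-1/2}A+(1-zw^{-1/3})uu^{\mathsf H}\big)\le2\big]\to F_{2,z}(0).
$$

The limit is continuous in $z$ and tends to $F_{2,\infty}(0)>0$ as $z\to\infty$. Moreover,

$$
F_{2,0}(0)=F_{2,\infty}(0)\exp\Big(-\int_0^\infty u_{\rm HM}\Big)<F_{2,\infty}(0),
$$

where $u_{\rm HM}>0$ is the Hastings–McLeod solution of the Painlevé II equation.

For real $x$, let

$$
T(x)=w^{-1/2}\big(A-(u^{\mathsf H}Au)uu^{\mathsf H}\big)+x\,uu^{\mathsf H}.
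$$

The next lemma says that, strictly below the threshold, the largest eigenvalue still correlates with the noise in the hidden direction.

**Lemma 5 (Subcritical sensitivity).** There are absolute constants $a_0,a_1>0$ and, for every large $w$, a number $\lambda_w\in[0.95,\,1-a_0w^{-1/3}]$ with the following property. If $\zeta\sim\mathcal N(0,1)$ is independent of $A$ and $|\lambda-\lambda_w|\le w^{-1/2}$, then

$$
\mathbb E\big[\zeta\,\mathbf 1_{\{\lambda_{\max}(T(\lambda+\zeta/\sqrt w))>2\}}\big]\ge a_1w^{-1/6}.
$$

*Proof.* The function $h(x)=\Pr[\lambda_{\max}(T(x))>2]$ is nondecreasing, and $T(\lambda+\zeta/\sqrt w)$ has the law of $w^{-1/2}A+\lambda uu^{\mathsf H}$.

By Theorem 4, there are $0<z_1<z_2$ with $F_{2,z_1}(0)<F_{2,z_2}(0)$. Since $\zeta/\sqrt w=o_P(w^{-1/3})$, for large $w$ the function $h$ increases by at least a positive constant across

$$
\big[1-2z_2w^{-1/3},\ 1-\tfrac12z_1w^{-1/3}\big].
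$$

Cover this interval by $O(w^{1/6})$ subintervals of length at most $w^{-1/2}$. One of them has $dh$-measure at least a constant times $w^{-1/6}$. Let $\lambda_w$ be a point in it.

With $\varphi$ the standard normal density, integration by parts gives

$$
\mathbb E\big[\zeta\,h(\lambda+\zeta/\sqrt w)\big]=\int\varphi\big(\sqrt w(x-\lambda)\big)\,dh(x).
$$

The integrand is at least $\varphi(2)$ on the chosen subinterval. ∎

**Lemma 6 (Majority vote).** Let $(\phi_j,\zeta_j)$, $j\le2k$, be i.i.d. with $\phi_j\in\{0,1\}$, $\mathbb E\zeta_j=0$ and $\mathbb E\phi_j\zeta_j=\mu>0$. Let the signs $d_j$ sum to zero, and put $S=\sum_jd_j\phi_j$. Then, with $\operatorname{sign}0=1$,

$$
\mathbb E\Big[\operatorname{sign}(S)\sum_jd_j\zeta_j\Big]\ge\mu\sqrt k.
$$

*Proof.* Since $\phi_j$ is binary, $\mathbb E[\zeta_j|\phi_j]=\mu(\phi_j-\mathbb E\phi_j)/\operatorname{Var}\phi_j$. The left side therefore equals $2k\mu\,\mathbb E|S|/\mathbb ES^2$. We have $\mathbb ES^2\le k/2$ and $\mathbb ES^4\le3(\mathbb ES^2)^2+\mathbb ES^2$. By Hölder's inequality,

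$$
\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{\mathbb ES^2}{\sqrt{5k/2}}.\qquad∎
$$

**Lemma 7 (Diagonal integrals).** Let $(Z,Z')\in\mathbb C^d\times\mathbb C^d$ be a proper complex Gaussian vector with density $\psi$, mean $(\mu,\mu')$ and covariance $Q$. Put $I=\int\psi(z,z)\gamma(z)^{-1}dz$.

1. If $d=1$, the means vanish, the variances are one and the correlation is $t\in[0,1)$, then $I=(1-t)^{-2}$.
2. If $\|Q-I_{2d}\|\le t\le1/4$, then $I\le\exp(5td+3\|\mu\|^2+3\|\mu'\|^2)$.

*Proof.* In case 1, the integrand is $\frac1{\pi(1-t^2)}\exp(-\frac{1-t}{1+t}|z|^2)$, and the claim follows. In case 2,

$$
\psi(z,z)\le\big(\pi(1-t)\big)^{-2d}\exp\Big(-\frac{2\|z\|^2-2\langle z,\mu+\mu'\rangle}{1+t}\Big).
$$

Gaussian integration gives

$$
I\le\Big(\frac{1+t}{(1-t)^3}\Big)^d\exp\frac{\|\mu+\mu'\|^2}{1-t^2},
$$

which implies the stated bound for $t\le1/4$. ∎

## Appendix D. Proofs of the main random matrix results

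### A. Proof of Proposition 1

*Outline.* We show that the feedback biases $\Xi_F$ along $E$ (Step 1) and leaves it Gaussian in all other directions (Step 2). The codeword is therefore a standard Gaussian matrix plus an explicit perturbation, whose effect we compute (Step 3).

Throughout, we condition on the vectors $u_j$ of the transmitted label and average over $\mathcal A$. The $P_j$ are then independent standard Gaussian matrices, and $X_1$ is standard Gaussian.

**Step 1.** Define

$$
\lambda=\frac{\|\hat X_{1a}\|_F}{\sqrt{wJ}},\qquad\zeta_j=\sqrt2\,\langle P_j,E\rangle-\frac{\|\hat X_{1a}\|_F}{\sqrt J}.
$$

The coordinate of $T_j$ along $u_ju_j^{\mathsf H}$ is

$$
\sqrt{2/w}\,\langle P_j,E\rangle=\lambda+\zeta_j/\sqrt w.
$$

The rest of $T_j$ is obtained by applying to $E$ the adjoint of the restriction of $\mathcal A_j$ to the orthogonal complement of $u_ju_j^{\mathsf H}$. These restrictions are independent of each other and of $(H,X_1,Y_1,P_1,\dots,P_J)$. Since $\|E\|_F=1$, given those variables the $T_j$ are independent, and $T_j$ has the law of $T(\lambda+\zeta_j/\sqrt w)$ with $u=u_j$.

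Given $H$, the columns of $\hat X_{1a}$ are i.i.d. $\mathcal{CN}(0,G_{aa})$. So $\|\hat X_{1a}\|_F^2=n_1\operatorname{tr}G_{aa}+O_P(K)$, and (13) gives $\lambda=\lambda_w+O_P(1/K)$. By (11), $|\lambda-\lambda_w|\le w^{-1/2}$ w.h.p. Fix $(H,Y_1)$ in this event.

By Gaussian conditioning, $P_j$ has mean $\hat X_{1a}/\sqrt{2J}$. Corresponding columns of $P_j$ and $P_{j'}$ have covariance $\mathbf 1_{\{j=j'\}}I-G_{aa}/(2J)$. Hence $(\zeta_j)$ is a centered Gaussian vector with covariance

$$
I_J-\frac{\langle E,G_{aa}E\rangle}{2J}\mathbf 1\mathbf 1^{\mathsf T}.
$$

This matrix has one eigenvalue in $[1/2,1]$ and all others equal to one. The density of $(\zeta_j)$ is thus at most $\sqrt2$ times that of $J$ i.i.d. standard normals. Any event of vanishing probability under the i.i.d. law also has vanishing probability under the true law.

Since the signs $s_j$ sum to zero,

$$
\xi:=\langle\Xi_F,E\rangle=\frac1{\sqrt{4kB}}\sum_js_j(F)\zeta_j.
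$$

Under the i.i.d. law, the contributions of the $B$ groups to this sum are independent. Each has second moment $2k$ and, by Lemmas 5 and 6, mean at least $a_1\sqrt{\eta k}$. So $\xi$ has variance at most $1/2$ and mean in $[\frac12a_1\sqrt{\eta B},\sqrt{B/2}]$.

Let $\xi_0\sim\mathcal N(0,1/2)$ be an auxiliary variable, independent of everything else. As $\eta B\to\infty$, we conclude that under the true law

$$
\tfrac13a_1\sqrt{\eta B}\le\xi-\xi_0\le\sqrt B\qquad\text{w.h.p.} \tag{15}
$$

**Step 2.** Put $\tilde P_j=P_j-J^{-1}\sum_{j'}P_{j'}$. The family $(\tilde P_j)$ is independent of $(\sum_jP_j,H,X_1,Y_1)$, and $\Xi_f=J^{-1/2}\sum_js_j(f)\tilde P_j$ for every $f$.

Given $E$, the components of the $\tilde P_j$ along $E$ are independent of their components orthogonal to $E$. The feedback $F$ depends on the $\tilde P_j$ only through the former. For each fixed $f$, the component of $\Xi_f$ orthogonal to $E$ is distributed as that of a standard Gaussian matrix. Therefore

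$$
\Gamma=\Xi_F-(\xi-\xi_0)E
$$

is standard Gaussian and independent of $(H,X_1,X_{2b},V_2,W)$.

By (12), $X_{2a}=X_{2a}^0+D$, where

$$
X_{2a}^0=\alpha\Gamma\Omega+V_2(I-\alpha^2\Omega^{\mathsf H}\Omega)^{1/2},\qquad D=\alpha(\xi-\xi_0)E\Omega.
$$

Given $(H,X_1,X_{2b},W)$, the matrix $X_{2a}^0$ is standard Gaussian. Let $X^0$ be $X$ with $X_{2a}$ replaced by $X_{2a}^0$, and let $Y^0=HX^0+W$. Then $X^0$ is standard Gaussian and independent of $(H,W)$, so (4) applies to $i(X^0,Y^0)$.

**Step 3.** Let $\hat X_2=H^{\mathsf H}\Sigma^{-1}Y_2^0$. By (3),

$$
i(X,Y)-i(X^0,Y^0)=2\langle D,\hat X_{2a}\rangle+\langle D,G_{aa}D\rangle\ge2\alpha(\xi-\xi_0)\langle E\Omega,\hat X_{2a}\rangle. \tag{16}
$$

By Lemma 4, w.h.p. the truncation in the definition of $\Omega$ is inactive. In that case

$$
\langle E\Omega,\hat X_{2a}\rangle=\frac{\langle R_1,R_2\rangle}{L_0K\|\hat X_{1a}\|_F},\qquad R_h=\hat X_{ha}X_{hb}^{\mathsf H}.
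$$

Given $H$, the matrices $R_1$ and $R_2$ are independent, with $\mathbb ER_h=n_hG_{ab}$. Wick's formula gives $\operatorname{Var}\langle Q,R_h\rangle\le n_h\|Q\|_F^2$ for every fixed $Q$. Consequently $\mathbb E\|R_1\|_F^2=O(K^3)$, and

$$
\operatorname{Var}\langle R_1,R_2\rangle\le n_2\,\mathbb E\|R_1\|_F^2+n_1n_2^2\|G_{ab}\|_F^2=O(K^4).
$$

Thus $\langle R_1,R_2\rangle=n_1n_2\|G_{ab}\|_F^2+O_P(K^2)$. We also have $\|\hat X_{1a}\|_F^2\le nK$ w.h.p. Lemma 4 and (10) now give

$$
\langle E\Omega,\hat X_{2a}\rangle\ge\frac{\beta^{3/2}v}{100L_0}K\qquad\text{w.h.p.}
$$

Together with (4), (15), (16) and $\alpha^2\asymp\eta$, this proves the first claim.

For the second claim, write

$$
\|X\|_F^2=\|X^0\|_F^2+2\alpha(\xi-\xi_0)\langle E\Omega,X_{2a}^0\rangle+\|D\|_F^2.
$$

The first term is $n'K+O_P(K)$. The matrix $X_{2a}^0$ is independent of $E\Omega$, and $\|E\Omega\|_F\le1$. So by (15) the second term is $O_P(\sqrt B)=O_P(K)$, and the third is at most $B$ w.h.p. ∎

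### B. Proof of Proposition 2

*Outline.* We reveal the second-phase input to the receiver and expand the square using two independent labels (Step 1). Averaging over $\mathcal A$ leaves Gaussian integrals that depend on the overlaps of the two labels (Step 2). We then integrate over the overlaps (Step 3).

Both $H$ and $f$ are fixed, and we write $\Xi=\Xi_f$ and $s_j=s_j(f)$.

**Step 1.** Let $\psi(\cdot\,|\,\Xi,\Omega)$ be the density of $X_{2a}$ in (12) when only $V_2$ is random. Define

$$
\tilde{\mathcal L}(Y_1,X_2)=\mathbb E_{u,V_1,X_{1b}}\Big[\mathbf 1_{\mathcal R}\,\frac{p(Y_1|X_1)}{q(Y_1)}\,\frac{\psi(X_{2a}|\Xi,\Omega)}{\gamma(X_{2a})}\Big],
$$

where $\Omega$ is computed from $X_{1b}$ and the argument $X_{2b}$. Then $\mathcal L_f(Y_1,Y_2)$ is the average of $\tilde{\mathcal L}(Y_1,X_2)$ under the probability density $\gamma(X_2)p(Y_2|X_2)/q(Y_2)$. By Jensen's inequality,

$$
\int\mathcal L_f^2\,q\,dY\le\iint\tilde{\mathcal L}^2\,q(Y_1)\gamma(X_2)\,dY_1dX_2.
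$$

Expand the square with an independent copy $(u',V_1',X_{1b}')$, keeping the same $\mathcal A$ and $X_{2b}$. This gives

$$
\mathbb E_{\mathcal A}\int\mathcal L_f^2\,q\,dY\le\mathbb E\big[\mathbf 1_{\mathcal R}\mathbf 1_{\mathcal R}'\,I_1I_2\big], \tag{17}
$$

where

$$
I_1=\int\frac{p(Y_1|X_1)p(Y_1|X_1')}{q(Y_1)}dY_1,\qquad I_2=\int\frac{\psi(z|\Xi,\Omega)\psi(z|\Xi',\Omega')}{\gamma(z)}dz.
$$

**Step 2.** Condition on $u$ and $u'$. Put

$$
\chi_j=|u_j^{\mathsf H}u_j'|^2,\qquad\bar\chi=\frac1J\sum_j\chi_j,\qquad\tilde\chi=\frac1J\sum_js_j\chi_j,
$$

so that $|\tilde\chi|\le\bar\chi\le1$. The quadruples of corresponding entries of $(X_{1a},X_{1a}',\Xi,\Xi')$ are i.i.d., centered, proper Gaussian vectors with covariance

$$
\begin{pmatrix}
1&\bar\chi/2&0&\tilde\chi/\sqrt2\\
\bar\chi/2&1&\tilde\chi/\sqrt2&0\\
0&\tilde\chi/\sqrt2&1&\bar\chi\\
\tilde\chi/\sqrt2&0&\bar\chi&1
\end{pmatrix}.
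$$

The zeros come from $\sum_js_j=0$. The upper left $2\times2$ block has an inverse of norm at most $2$, and the off-diagonal block has norm at most $\bar\chi/\sqrt2$.

Condition further on $(X_1,X_1',X_{2b})$, with both labels in $\mathcal R$. The mean of $(\Xi,\Xi')$ then has squared norm at most

$$
2\bar\chi^2\big(\|X_{1a}\|_F^2+\|X_{1a}'\|_F^2\big)\le4\bar\chi\,nK.
$$

Its covariance differs from the identity by at most $\bar\chi+\bar\chi^2\le2\bar\chi$ in spectral norm.

Let $Z$ and $Z'$ be generated by (12) from $(\Xi,\Omega)$ and $(\Xi',\Omega')$, with independent $V_2$ and $V_2'$. The conditional mean of $I_2$ is the integral of Lemma 7 for the pair $(Z,Z')$, in dimension $d=K_an_2\le nK/2$.

Both $\Omega$ and $\Omega'$ are contractions. So the mean of $(Z,Z')$ has squared norm at most $4\alpha^2\bar\chi nK$, and its covariance is within $2\alpha^2\bar\chi\le1/4$ of the identity. Item 2 of Lemma 7 yields

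$$
\mathbb E[I_2\mid u,u',X_1,X_1',X_{2b}]\le e^{17\alpha^2nK\bar\chi}\le(1-\bar\chi)^{-17\alpha^2nK}. \tag{18}
$$

Since $I_1$ depends only on $(X_1,X_1')$, we may insert (18) in (17) and drop the indicators.

The mean of $I_1$ is the diagonal integral for two first-phase outputs with independent noises. Their columns have covariance $\Sigma$ and cross-covariance $\frac12\bar\chi H_aH_a^{\mathsf H}$, where $H_a$ consists of the first $K_a$ columns of $H$. After whitening and diagonalizing, the nonzero correlations are $\bar\chi\mu_l/2$, where the $\mu_l\in[0,1]$ are eigenvalues of $G_{aa}$. Item 1 of Lemma 7 and the inequality $1-x\bar\chi\ge(1-\bar\chi)^x$, valid for $x\in[0,1]$, give

$$
\mathbb E[I_1\mid u,u']=\prod_l\big(1-\bar\chi\mu_l/2\big)^{-2n_1}\le(1-\bar\chi)^{-n_1\operatorname{tr}G_{aa}}. \tag{19}
$$

**Step 3.** By (17)–(19), the quantity to be bounded is at most $\mathbb E(1-\bar\chi)^{-\nu}$. The arithmetic–geometric mean inequality gives $1-\bar\chi\ge\prod_j(1-\chi_j)^{1/J}$. The $\chi_j$ are i.i.d. with density $(w-1)(1-x)^{w-2}$ on $[0,1]$. Therefore

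$$
\mathbb E(1-\bar\chi)^{-\nu}\le\big(\mathbb E(1-\chi_1)^{-\nu/J}\big)^J=\Big(\frac{w-1}{w-1-\nu/J}\Big)^J.\qquad∎
$$
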